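# Policy Gradient Adaptive Control of Uniformly Controllable Time-Varying Systems: Removing the Noise Floor under Oblivious Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient adaptive control (PGAC) follows the linear quadratic regulator (LQR) gain of an unknown linear time-varying (LTV) system with one gradient step per sample. Its existing certificate assumes persistent excitation, small noise and a stabilizing initial gain, and it contains a noise term that remains when the plant does not drift. We propose a PGAC method that uses randomly signed pulses as instruments and needs none of these three assumptions. It requires known bounds on the system matrices, the controllability margin and the disturbance, and an average drift below a threshold. We prove practical exponential stability on every sample path, at every noise level and for jumps of any size. Let $\delta$ bound the drift per step, and let $\rho$ be the ratio of the disturbance bound to the probing amplitude. The long-run frozen-time optimality gap, truncated at one, is $O(\delta^2+\rho^2)$ for arbitrary bounded disturbances. If the plant and the disturbance are oblivious to the pulse signs and the longest window is tuned to $\delta$, the expected gap is $O(\delta^2+(\delta\rho^2)^{2/3})$. Among controllers with bounded gains and states, the first rate is minimax optimal for $\rho\le1$ and the second for $\rho\le\delta^{-1/5}$.

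**Keywords:** adaptive control; linear quadratic regulator; time-varying systems; policy gradient; minimax rates.

## 1 Introduction

A controller for an unknown LTV system must learn from closed-loop data that lose their relevance as the plant changes. Policy gradient methods suit this task because they converge for the LQR [2] and each update is cheap. PGAC runs them in feedback on an estimated model. For time-invariant plants, its certificates assume a sufficiently large signal-to-noise ratio [3], and the same condition appears in the recent variant [4].

Zhao and Dörfler [1] extended PGAC to LTV systems. Their main theorem considers drift at most $\delta$ per step and disturbances bounded by $w_m$. It assumes a stabilizing initial gain and excitation of level $\gamma$ in every normalized data window of length $L$. If $\delta$, the stepsize $\eta$ and $\epsilon=(L\delta+w_m)/\gamma$ are small, it gives practical exponential stability and an average frozen-time optimality gap of order

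$$\frac1{\eta T}+\frac{\delta}{\eta}+\frac{L\delta+w_m}{\gamma}.\tag{1}$$

A second theorem covers small jumps separated by a dwell time. The last term of (1) is a noise floor: it does not vanish with the drift, and a longer window does not reduce it.

Other approaches address stability or regret. Stability without excitation is known when the parameters lie in a known convex set of controllable or stabilizable models [5, 6, 7], but these results do not show that the gain approaches the optimal one. Luo, Gupta and Kolar [8] obtain near-optimal dynamic regret for i.i.d. noise, given a sequence of stabilizing controllers. To our knowledge, the best achievable frozen-time gap under bounded non-stochastic disturbances has not been determined.

We make the following contributions. All of them assume known bounds on the plant, its controllability margin and the disturbance, together with a small average drift. The gap is truncated at one, and $\rho=w_m/e_m$, where $e_m$ bounds the probing signal.

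- We give a PGAC method that is practically exponentially stable for every $\rho$, without assumed excitation or an initial stabilizing gain. Slow drift and large jumps are covered together.
- For arbitrary bounded disturbances, we bound the gap at every time instant by $O(\delta^2+\rho^2)$ plus an exponential transient. Both bias terms are quadratic, whereas those in (1) are linear.
- For oblivious plants and disturbances, we remove the noise floor. With the longest window tuned to $\delta$, the expected long-run gap is $O(\delta^2+(\delta\rho^2)^{2/3})$.
- We prove matching lower bounds for controllers with bounded gains and states, when $\rho\le1$ and $\rho\le\delta^{-1/5}$ respectively. They also show that the floor is unavoidable if the disturbance reacts to the loop or the controller is deterministic.

Several ingredients are borrowed. Identification by random test signals under arbitrary noise appears in [10, 11], and inputs that dominate the state are used in [12]. Our restart is a form of discount annealing [13]. The window is selected by Lepski's method, calibrated in the spirit of [14]. That the LQR gap is quadratic in the model error is known from [9]. Our lower bounds combine the perturbation direction of [15] with the block arguments of [8, 16]. Our work lies in an error bound that holds under changing and possibly destabilizing feedback, the pathwise analysis of the resulting loop, and the matching rates.

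Section 2 collects preliminaries and Section 3 states the problem. Section 4 presents the method and its guarantees, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\underline\sigma(\cdot)$ for the smallest singular value.

### 2.1 The model-based LQR

Fix $Q,R\succ0$ and a stabilizable model $\Theta=[B,A]\in\mathbb R^{n\times(m+n)}$. If $A_K=A+BK$ is Schur stable, let $P_K$ and $\Sigma_K$ solve

$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=I+A_K\Sigma_KA_K^\top .$$

The LQR cost is $C_\Theta(K)=\operatorname{Tr}P_K$, and it is $+\infty$ for other gains. Let $K^*=K^*(\Theta)$ be its minimizer and $P^*=P_{K^*}$. Completing the square gives

$$C_\Theta(K)-C_\Theta(K^*)=\operatorname{Tr}\big(\Sigma_K(K-K^*)^\top(R+B^\top P^*B)(K-K^*)\big)\ge\underline\sigma(R)\|K-K^*\|_F^2.\tag{2}$$

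### 2.2 The policy gradient

For a stabilizing gain, [2, Lemma 1] gives

$$\nabla C_\Theta(K)=2\,(RK+B^\top P_KA_K)\,\Sigma_K.\tag{3}$$

A gradient step therefore requires two Lyapunov equations and no Riccati equation.

## 3 Problem formulation

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\in\mathbb N,\tag{4}$$

and put $\Theta_t=[B_t,A_t]$, $\Delta_t=\Theta_t-\Theta_{t-1}$ and $d_t=[u_t^\top,x_t^\top]^\top$. Define

$$\mathcal M(a,\sigma)=\big\{[B,A]:\ \|[B,A]\|\le a,\ \ \underline\sigma([B,AB,\dots,A^{n-1}B])\ge\sigma\big\}.$$

**Assumption 1 (Uniform controllability and bounded noise).** There are known $a\ge1$, $\sigma>0$ and $w_m\ge0$ such that $\Theta_t\in\mathcal M(a,\sigma)$ and $\|w_t\|\le w_m$ for all $t$.

This is stronger than the pointwise controllability stated in [1]. Some uniformity is needed there as well, since the proof uses a uniform bound on the optimal costs, which fails for $A_t=2$ and $B_t\to0$. The set $\mathcal M(a,\sigma)$ need not be convex or have a common stabilizing gain.

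**Assumption 2 (Small average drift).** There are $\beta,\delta\ge0$ such that $\sum_{i=t'+1}^{t}\|\Delta_i\|\le\beta+\delta(t-t')$ for all $t\ge t'\ge0$.

Conditions of this kind are classical in adaptive control [18]. The slowly varying systems of [1] have $\beta=0$. Piecewise-constant systems with dwell time $\tau$ and arbitrary jumps have $\beta=2a$ and $\delta=2a/\tau$.

**Definition 1 (Oblivious sequences).** The plant and the disturbance are *oblivious* if $x_0$, $\{\Theta_t\}$ and $\{w_t\}$ are fixed before the controller draws its random numbers.

An oblivious disturbance may be biased, periodic, or chosen with full knowledge of the algorithm. A disturbance that may depend on the closed-loop signals is called *reactive*.

As in [1], the input has the form $u_t=K_tx_t+e_t$ with $\|e_t\|\le e_m$. We take $e_m>0$ and write $\rho=w_m/e_m$. With $K_t^*=K^*(\Theta_t)$, the truncated frozen-time gap is

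$$g_t=\min\{1,\ C_{\Theta_t}(K_t)-C_{\Theta_t}(K_t^*)\}.$$

We truncate because no stabilizing gain is given. Whenever $g_t<1$, it equals the gap of [1], and $K_t$ stabilizes $\Theta_t$.

**Problem 1.** Using only closed-loop data, make (4) practically exponentially stable and make $g_t$ as small as possible in terms of $\delta$ and $\rho$.

## 4 Policy gradient adaptive control with randomized pulses

### 4.1 The method

The method has design constants $\eta,\epsilon_*,c_X,c_1,M,N$. They are fixed in Appendix A and depend only on $(n,m,a,\sigma,Q,R)$. An integer $J\ge0$ sets the longest window. Time is divided into slots $I_k=\{kH,\dots,kH+H-1\}$ of length $H=2N$.

**Probing.** Put $s_k=\|x_{kH}\|$ and $X=e_m/M+c_Xw_m$. Slot $k$ is *quiet* if $s_k\le X$, and it is an *alarm* otherwise. Its amplitude is $\alpha_k=e_m$ if it is quiet and $\alpha_k=Ms_k$ if it is an alarm. In both cases,

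$$e_m\le\alpha_k\le M\max\{s_k,X\}.$$

Let $b_k$ be the coordinate vector of $\mathbb R^m$ with index $1+(k\bmod m)$, and let $\xi_k$ be independent uniform signs. The pulse and its instrument are

$$p_k=\alpha_k\xi_kb_k,\qquad z_k=\xi_kb_k/\alpha_k.$$

**Estimation.** Slot $i$ supplies the matrices

$$D_i=[d_{iH}z_i^\top,\dots,d_{iH+n}z_i^\top],\qquad Y_i=[x_{iH+1}z_i^\top,\dots,x_{iH+n+1}z_i^\top].$$

For $j\le J$ with $m2^j\le k$, let $\mathcal W_{k,j}=\{k-m2^j,\dots,k-1\}$ and

$$\bar D=2^{-j}\sum_{i\in\mathcal W_{k,j}}D_i,\qquad \bar Y=2^{-j}\sum_{i\in\mathcal W_{k,j}}Y_i.$$

Set $\hat\Theta_{k,j}=\bar Y\bar D^\dagger$ if this matrix belongs to $\mathcal M(2a,\sigma/2)$, and $\hat\Theta_{k,j}=0$ otherwise. Define the radii

$$\varrho_j=\rho\min\big\{1,\ 2\sqrt{(J-j+1)/2^j}\big\}.$$

Let $\tilde\Theta_k=\hat\Theta_{k,j}$ for the largest available $j$ that satisfies

$$\|\hat\Theta_{k,j}-\hat\Theta_{k,i}\|\le4c_1\varrho_i\quad\text{for all }i\le j.\tag{5}$$

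The index $j=0$ always passes this test. For $k<m$, put $\tilde\Theta_k=0$.

**Algorithm 1.** Initialize $\hat K_0=0$ and $\hat\Theta_{-1}=0$. For $k=0,1,\dots$:

1. If $k\ge m$ and slots $k-m,\dots,k-1$ were all alarms, set $\hat\Theta_k=\hat\Theta_{k,0}$. Otherwise set $\hat\Theta_k=\tilde\Theta_k$. Write $\hat\Theta_k=[\hat B_k,\hat A_k]$.
2. If $\|\hat\Theta_k-\hat\Theta_{k-1}\|>\epsilon_*$, *restart*: overwrite $\hat K_{kH}$ by $0$ and put $\omega_t=\min\{1,(t-kH+1)/N\}$ on $I_k$. Otherwise put $\omega_t=1$ on $I_k$.
3. Draw $\xi_k$. For each $t\in I_k$, apply $u_t=\hat K_tx_t+\mathbf 1\{t=kH\}\,p_k$ and take one gradient step,
$$\hat K_{t+1}=\hat K_t-\eta\nabla C_{[\hat B_k,\ \omega_t\hat A_k]}(\hat K_t).$$

**Remark 1 (Form of the input).** In a quiet slot, the pulse is the probing signal $e_t$. In an alarm slot, we implement it through the gain, with $K_{kH}=\hat K_{kH}+p_kx_{kH}^\top/s_k^2$ and $e_{kH}=0$. At all other times $K_t=\hat K_t$. Thus $\|e_t\|\le e_m$ always holds, and alarm pulses are charged to $g_t$.

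**Remark 2 (Why instruments).** Least squares correlates the disturbance with the state, which contains past disturbances. An oblivious disturbance can sustain this correlation indefinitely, but it cannot stay correlated with fresh random signs.

### 4.2 Certificates for stability and tracking

Denote the variation in a slot and in a window by

$$v_i=\sum_{t=iH+1}^{(i+1)H}\|\Delta_t\|,\qquad V_{k,j}=\sum_{i\in\mathcal W_{k,j}}v_i.$$

We begin with the estimation error.

**Lemma 1.** Under Assumption 1, there are random variables $\zeta_{k,j}$ such that, on every sample path,

$$\|\hat\Theta_{k,j}-\Theta_{kH}\|\le c_1(V_{k,j}+\zeta_{k,j}),\qquad 0\le\zeta_{k,j}\le\max_{i\in\mathcal W_{k,j}}\frac{w_m}{\alpha_i}\le\rho.\tag{6}$$

In the oblivious case, $\mathbb P(\zeta_{k,j}>\rho y)\le2\exp(-2^jy^2/2)$ for all $y\ge0$.

The lemma requires neither stability nor excitation. Its drift term is also not divided by an excitation level, in contrast to the last term of (1).

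For the main result, define

$$\chi=1+\frac{\|x_0\|}{e_m+w_m},\qquad \delta_T=\frac1T\sum_{t=1}^{T-1}\|\Delta_t\|,\qquad q_T=\frac1T\sum_{t=1}^{T-1}\|\Delta_t\|^2.$$

**Theorem 1.** Consider Algorithm 1 under Assumptions 1 and 2. There are $\nu_1>0$ and $\nu_2\in(0,1)$ depending only on $(n,m,a,\sigma,Q,R)$, and $\nu_3$ depending also on $\beta$, with the following property. If $\delta\le\nu_1$, then for all $e_m>0$, $w_m\ge0$, $J\ge0$ and $x_0$:

(i) On every sample path, also for reactive disturbances, $\|K_t\|\le\nu_3$ and

$$\|x_t\|\le\nu_3\nu_2^{\,t-t'}\|x_{t'}\|+\nu_3(e_m+w_m)\qquad\text{for all }t\ge t'\ge0.\tag{7}$$

(ii) On every sample path, also for reactive disturbances, and for all $t$,

$$g_t\le\nu_3\Big(\chi^2\nu_2^{\,t}+\rho^2+\sum_{i=1}^t\nu_2^{\,t-i}\|\Delta_i\|^2\Big).\tag{8}$$

(iii) In the oblivious case, for all $T\ge1$ and $0\le j\le J$, with $\ell=J-j+1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E g_t\le\nu_3\Big(\frac{1+\log\chi+(J+1)^2\rho^2}{T}+q_T+\frac{\ell\rho^2}{2^j}+\rho\,\delta_T\sqrt{\ell\,2^j}\Big).\tag{9}$$

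We comment on the three parts in turn.

First, the threshold $\nu_1$ does not depend on the noise, the probing amplitude or the window. For piecewise-constant systems, (7) holds with arbitrary jumps as soon as $\tau\ge2a/\nu_1$. The decay is in time steps, whereas [1, Theorem 2] needs small jumps and gives decay within modes and across switching indices.

Second, if $\|\Delta_t\|\le\delta$, then (8) is $O(\delta^2+\rho^2)$ after an exponential transient. When $\delta$ and $\rho$ are small, the truncation is then inactive. To compare with (1), multiply the normalized data matrix of [1] by $[I,-K_t]$. This shows that $\gamma\le e_m+\max_i\|K_i-K_t\|$, with $i$ ranging over the window. Hence $\epsilon\ge\rho/2$ whenever the gain moves by at most $e_m$ in some window.

Third, (9) has no floor. Suppose that $\delta>0$ and $\|\Delta_t\|\le\bar\delta$, where $\bar\delta\ge\delta$. Taking $j=J=\lceil\frac23\log_2\max\{1,\rho/\delta\}\rceil$ gives

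$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Eg_t=O\big(\bar\delta\delta+(\delta\rho^2)^{2/3}\big).\tag{10}$$

For every fixed noise level, this tends to zero with $\delta$.

If the drift is unknown, take $J=\lceil\log_2T\rceil$ with $T\ge2$. In (9), choose $2^j$ within a factor two of $((J+1)\rho^2/\delta_T^2)^{1/3}$, clipped to $[1,2^J]$. Since $\delta_T^2\le q_T$, the average gap is

$$O\Big(\frac{1+\log\chi+\rho^2\log^2T}{T}+q_T+(\delta_T\rho^2\log T)^{2/3}\Big).$$

### 4.3 Minimax rates

For $0<\delta\le\bar\delta\le2a$, let $\mathcal P(\delta,\bar\delta)$ be the set of sequences in $\mathcal M(a,\sigma)$ that satisfy $\|\Delta_t\|\le\bar\delta$ and Assumption 2 with $\beta=\bar\delta$. The case $\bar\delta=\delta$ is slow variation as in [1].

Let $x_0=0$, and fix $\kappa\ge\nu_3$, where $\nu_3$ is taken for $\beta=2a$. A causal and possibly randomized controller $u_t=K_tx_t+e_t$ is *admissible* if

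$$\|e_t\|\le e_m,\qquad\|K_t\|\le\kappa,\qquad\|x_t\|\le\kappa(e_m+w_m)$$

on every sample path, for all plants in $\mathcal P(\delta,\bar\delta)$ and all disturbances bounded by $w_m$. It may know every parameter of the class. Define

$$\mathcal G=\inf_{\text{admissible controllers}}\ \limsup_{T\to\infty}\ \sup_{\text{plants, disturbances}}\ \frac1T\sum_{t<T}\mathbb Eg_t.$$

We write $\mathcal G_{\rm obl}$ or $\mathcal G_{\rm rea}$ according to whether the disturbances are oblivious or reactive.

**Theorem 2.** Suppose that some model satisfies both inequalities defining $\mathcal M(a,\sigma)$ strictly, and let $\delta\le\min\{1,\nu_1\}$. There are $\nu_4,\nu_5>0$ depending only on $(n,m,a,\sigma,Q,R,\kappa)$ such that

$$\nu_4\big(\bar\delta\delta+\min\{1,\rho^2\}\big)\le\mathcal G_{\rm rea}\le\nu_5\big(\bar\delta\delta+\min\{1,\rho^2\}\big),\tag{11}$$

$$\nu_4\big(\bar\delta\delta+\min\{(\delta\rho^2)^{2/3},\delta^{2/5}\}\big)\le\mathcal G_{\rm obl}\le\nu_5\big(\bar\delta\delta+(\delta\rho^2)^{2/3}\big).\tag{12}$$

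Algorithm 1, with $J$ as in (10), attains both upper bounds. For deterministic controllers, the lower bound in (11) also holds with oblivious disturbances.

The two sides of (12) have the same order whenever $\rho\le\delta^{-1/5}$. This range includes disturbances much larger than the probing signal. The theorem also identifies when a noise floor is necessary. Removing it requires both a randomized controller and a restriction on how the disturbance reacts.

### 4.4 Discussions

For $\rho>\delta^{-1/5}$, the bounds in (12) do not match, and we leave the exact rate open. In this range, a controller may learn more by perturbing its gain than from $e_t$. The order $\delta^{2/5}$ of the lower bound is attained if the probing amplitude may be raised to $\delta^{1/5}w_m$. This does not change the order of the residual in (7). The exponent $2/5$ is the one found for dynamic regret in [8].

Our certificates concern Algorithm 1, which changes the estimator and the probing of [1]. We make no new claim for normalized least squares, and we do not prove sequential stability, which restarts and alarms can violate. The design constants come from compactness arguments and are conservative. They have not been tested numerically.

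## 5 Conclusions

For uniformly controllable LTV systems with known bounds and small average drift, one gradient step per sample suffices for stability at every noise level. Random pulses remove the noise floor under oblivious disturbances, and the resulting rate is minimax optimal for $\rho\le\delta^{-1/5}$. Explicit design constants and output feedback remain open.

## Appendix A. Auxiliary results and design constants

In Appendices A and B, $c$ denotes positive constants that depend only on $(n,m,a,\sigma,Q,R)$ and not on $M$ or $N$. The set

$$\mathcal N=\big\{[B,\omega A]:\ [B,A]\in\mathcal M(2a,\sigma/2)\cup\{0\},\ \omega\in[0,1]\big\}$$

is compact. Each of its elements is controllable or has zero state matrix, so each is stabilizable.

**Lemma 2.** There are $r,\lambda\in(0,1)$, $\Lambda,c_0\ge1$ and $0<\mu<l$ such that the following hold for all $\Theta\in\mathcal N$.

(a) $\|K^*(\Theta)-K^*(\Theta')\|_F\le\Lambda\|\Theta-\Theta'\|$ for all $\Theta'\in\mathcal N$.

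(b) If $\|K-K^*(\Theta)\|_F\le r$, then $K$ stabilizes $\Theta$ and $\mu I\preceq\nabla^2C_\Theta(K)\preceq lI$.

(c) Any product of $q$ matrices $A'+B'K'$, each with $\|[B',A']-\Theta\|\le r$ and $\|K'-K^*(\Theta)\|_F\le r$, has norm at most $c_0\lambda^q$.

*Proof.* At the stabilizing solution, the derivative of the Riccati equation with respect to $P$ is the invertible map $Z\mapsto Z-A_{K^*}^\top ZA_{K^*}$. By the implicit function theorem, $P^*$ and $K^*$ are smooth near every stabilizable model. A locally Lipschitz map on a compact set is Lipschitz, which gives (a).

By (2), the Hessian at $K^*$ is at least $2\underline\sigma(R)I$. The graph of $K^*$ over $\mathcal N$ is a compact subset of the open set where the cost is smooth in $(\Theta,K)$. Uniform continuity gives (b).

Finally, $Q\preceq P^*\preceq cI$ and $A_{K^*}^\top P^*A_{K^*}\preceq P^*-Q$. Thus $A_{K^*}$ is a contraction in the norm $(x^\top P^*x)^{1/2}$, uniformly in $\Theta$. For small $r$, the matrices in (c) are uniform contractions in the same norm. ∎

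Combining (2) with Lemma 2(b), we obtain for all $\Theta\in\mathcal N$ and all $K$,

$$c^{-1}\min\{1,\|K-K^*\|_F^2\}\le\min\{1,C_\Theta(K)-C_\Theta(K^*)\}\le c\|K-K^*\|_F^2.\tag{13}$$

**Design constants.** First set

$$\eta=\frac1l,\qquad\epsilon_*=\frac r{2\Lambda},\qquad c_X=\frac{4c_0}{1-\lambda},\qquad\kappa_0=r+\max_{\Theta\in\mathcal N}\|K^*(\Theta)\|_F.$$

Appendix B produces $c_1$ and $M_0\ge1$ from $(n,m,a,\sigma,\kappa_0,c_X)$ alone. Next set $M=\max\{M_0,4c_1/\epsilon_*\}$. Finally, choose $N$ so large that

$$H\ge n+1,\qquad \frac{2a\Lambda}N\le\eta\mu r,\qquad(1-\eta\mu)^N\le\frac12,\qquad c_0\lambda^{H-1}(1+aM)\le\frac14.\tag{14}$$

Let $E_k$ be the Frobenius distance from $K^*(\hat\Theta_k)$ to the iterate produced by the last step of slot $k$, before any overwriting. Put $E_{-1}=0$.

**Lemma 3.** For any estimates in $\mathcal M(2a,\sigma/2)\cup\{0\}$, all gradient steps are well defined, $\|\hat K_t\|_F\le\kappa_0$, and

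$$E_k\le r/2,\qquad E_k\le E_{k-1}/2+\Lambda\|\hat\Theta_k-\hat\Theta_{k-1}\|.\tag{15}$$

If slot $k$ has no restart, then for $t\in I_k$,

$$\|\hat K_t-K^*(\hat\Theta_k)\|_F\le E_{k-1}+\Lambda\|\hat\Theta_k-\hat\Theta_{k-1}\|\le r.\tag{16}$$

*Proof.* By Lemma 2(b), a gradient step taken within distance $r$ of the minimizer reduces that distance by the factor $1-\eta\mu$. We use induction on $k$.

Without a restart, the initial distance is at most $E_{k-1}+\Lambda\|\hat\Theta_k-\hat\Theta_{k-1}\|\le r/2+\Lambda\epsilon_*=r$. This gives (16), and (15) follows from (14).

With a restart, the iterate starts at $0=K^*([\hat B_k,0])$. Each increment of $\omega_t$ moves the minimizer by at most $2a\Lambda/N\le\eta\mu r$. Since $(1-\eta\mu)r+\eta\mu r=r$, every iterate is within $r$ of the current minimizer. The last $N$ steps have $\omega_t=1$, so

$$E_k\le r/2=\Lambda\epsilon_*<\Lambda\|\hat\Theta_k-\hat\Theta_{k-1}\|.$$

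In both cases, every iterate is within $r$ of the optimal gain of a model in $\mathcal N$, so $\|\hat K_t\|_F\le\kappa_0$. ∎

## Appendix B. Proof of Lemma 1

Fix $k$ and $j$. Write $\Theta=[B,A]=\Theta_{kH}$ and $V=V_{k,j}$. Then $\|\Theta_t-\Theta\|\le V$ throughout the window. All sums below run over $i\in\mathcal W_{k,j}$.

**Decomposition.** By the definition of $\alpha_i$, we can write $x_{iH}=x'+x''$ with $\|x'\|\le\alpha_i/M$ and $\|x''\|\le c_Xw_m$. We take $x'$ to be the projection of $x_{iH}$ onto the ball of radius $\alpha_i/M$. Given the realized gains $\hat K_t$, plants and disturbances, the dynamics in slot $i$ are linear. Hence, for $0\le h\le n$,

$$d_{iH+h}=G_{i,h}p_i+f'_{i,h}+f''_{i,h}.$$

The three terms are the responses to the pulse, to $x'$, and to $x''$ together with the disturbances. Since $\|\hat K_t\|\le\kappa_0$ and $h\le n$,

$$\|G_{i,h}\|\le c,\qquad\|f'_{i,h}\|\le c\alpha_i/M,\qquad\|f''_{i,h}\|\le cw_m.$$

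Let $Z_i$ consist of the $n+1$ blocks

$$\begin{bmatrix}f''_{i,h}\\ (\Theta_{iH+h}-\Theta)f''_{i,h}+w_{iH+h}\end{bmatrix}z_i^\top,\qquad h=0,\dots,n,$$

placed side by side. Then $\|Z_i\|_F\le c_Zw_m/\alpha_i$ for a constant $c_Z$. Define

$$\zeta=\zeta_{k,j}=\frac{\|\sum_iZ_i\|_F}{c_Z\,m2^j}.$$

It satisfies the second part of (6).

Put $\Pi_i=p_iz_i^\top=b_ib_i^\top$ and $\bar G=2^{-j}\sum_i[G_{i,0}\Pi_i,\dots,G_{i,n}\Pi_i]$. Using $x_{t+1}-\Theta d_t=(\Theta_t-\Theta)d_t+w_t$ and $M\ge1$, we obtain

$$\|\bar D-\bar G\|\le c(1/M+\zeta),\qquad\|\bar Y-\Theta\bar D\|\le c(V+\zeta).\tag{17}$$

**Conditioning.** Define $G^\circ_{i,h}$ and $\bar G^\circ$ in the same way, with the same gains but with every plant matrix replaced by $\Theta$. The responses are polynomials in bounded matrices, so $\|\bar G-\bar G^\circ\|\le cV$.

Let $U_{i,h}$ be the input block of $G^\circ_{i,h}$, so that $U_{i,0}=I$. Its state block is $\sum_{q=1}^hA^{q-1}BU_{i,h-q}$. Therefore

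$$\bar G^\circ=\begin{bmatrix}I&0&\cdots&0\\0&B&\cdots&A^{n-1}B\end{bmatrix}\bar T,$$

where $\bar T$ is block upper triangular, with $(q,h)$ block $2^{-j}\sum_iU_{i,h-q}\Pi_i$ for $0\le q\le h\le n$.

Each input coordinate occurs exactly $2^j$ times in the window, so the diagonal blocks of $\bar T$ equal $I$. This holds however the gains vary. Thus $\bar T-I$ is bounded and nilpotent, and $\|\bar T^{-1}\|\le c$. By Assumption 1, $\underline\sigma(\bar G^\circ)\ge2\gamma_0$ for a constant $\gamma_0>0$. With (17),

$$\underline\sigma(\bar D)\ge2\gamma_0-c(1/M+V+\zeta).$$

Choose $M_0\ge1$ and $\epsilon'>0$ so that $\underline\sigma(\bar D)\ge\gamma_0$ whenever $M\ge M_0$ and $V+\zeta\le\epsilon'$. In that case $\bar D$ has full row rank, and

$$\|\bar Y\bar D^\dagger-\Theta\|=\|(\bar Y-\Theta\bar D)\bar D^\dagger\|\le c(V+\zeta)/\gamma_0.$$

After decreasing $\epsilon'$, uniform continuity of the controllability matrix gives $\bar Y\bar D^\dagger\in\mathcal M(2a,\sigma/2)$. If instead $V+\zeta>\epsilon'$, then $\|\hat\Theta_{k,j}-\Theta\|\le3a\le(3a/\epsilon')(V+\zeta)$. This proves (6).

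**Concentration.** In the oblivious case, $x_{iH}$, $\alpha_i$ and all gains $\hat K_t$ with $t\in I_i$ are functions of $\xi_0,\dots,\xi_{i-1}$. Hence $Z_i$ is $\xi_i$ times such a function. The $Z_i$ are therefore martingale differences with $\|Z_i\|_F\le c_Z\rho$.

By [17, Theorem 3.5], a sum $S$ of $p$ martingale differences in a Hilbert space, each of norm at most $b$, satisfies $\mathbb P(\|S\|>pby)\le2e^{-py^2/2}$. Taking $p=m2^j$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

From here on, $c$ may also depend on $M$, $N$ and $\beta$. It never depends on $e_m$, $w_m$, $J$, $T$ or $x_0$. Put

$$y_k=\max\{s_k,X\},\qquad\varepsilon_k=\|\hat\Theta_k-\Theta_{kH}\|,\qquad v_*=\frac{\epsilon_*}{4c_1+2}.$$

Note that $c^{-1}(e_m+w_m)\le X\le c(e_m+w_m)$.

### C.1 One slot

By Lemma 3 and Remark 1, $\|K_t\|\le\kappa_0+M$. Since $e_m\le MX$ and $w_m\le X$, one time step increases $\max\{\|x_t\|,X\}$ by at most the factor $1+a(1+\kappa_0+2M)$. Let $\Gamma$ be the $H$-th power of this factor. Then $y_{k+1}\le\Gamma y_k$ for every $k$.

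Call slot $k\ge1$ *good* if

$$\varepsilon_{k-1}+\varepsilon_k+v_{k-1}+v_k\le\epsilon_*.\tag{18}$$

In a good slot, $\|\hat\Theta_k-\hat\Theta_{k-1}\|\le\epsilon_*$, so there is no restart. Moreover, $\|\Theta_t-\hat\Theta_k\|\le r$ on $I_k$. By (16), Lemma 2(c) applies with center $\hat\Theta_k$. Using (14) and the definition of $c_X$,

$$s_{k+1}\le c_0\lambda^{H-1}(s_k+a\alpha_k)+\frac{c_0w_m}{1-\lambda}\le\frac{y_k}4+\frac X4\le\frac{y_k}2.\tag{19}$$

An alarm has $\alpha_i\ge Mw_m$. So if slots $k-m,\dots,k-1$ are all alarms, step 1 and Lemma 1 give

$$\varepsilon_k\le c_1V_{k,0}+c_1/M\le c_1V_{k,0}+\epsilon_*/4.\tag{20}$$

### C.2 Proof of (i)

Consider $q$ consecutive alarms $k_0,\dots,k_0+q-1$. For $k\ge k_0+m+1$ in this run, (20) applies at both $k-1$ and $k$. The left side of (18) is then at most

$$(2c_1+1)(v_{k-m-1}+\dots+v_k)+\epsilon_*/2.$$

Hence slot $k$ is good unless $v_{k-m-1}+\dots+v_k>v_*$. By Assumption 2, there are at most $(m+2)(\beta+\delta Hq)/v_*$ such exceptions.

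By (19), a good alarm halves $s_k$. Any other alarm multiplies it by at most $\Gamma$. Therefore

$$s_{k_0+q}\le2^{-q}(2\Gamma)^{m+1+(m+2)(\beta+\delta Hq)/v_*}s_{k_0}\le c\,2^{-q/2}s_{k_0},$$

provided that

$$\delta\le\nu_1:=\frac{v_*}{2(m+2)H\log_2(2\Gamma)}.$$

Now let $k'\le k$. If slots $k',\dots,k-1$ are all alarms, the estimate applies directly. Otherwise, apply it after the last quiet slot among them, at whose end the state norm is at most $\Gamma X$. In both cases,

$$s_k\le c\,2^{-(k-k')/2}s_{k'}+cX.$$

The one-step growth bound covers the incomplete slots at both ends of $[t',t]$. This proves (7) with $\nu_2=2^{-1/(2H)}$.

In particular, there is a constant $c_2\ge1$ such that

$$y_k\le c_2X\qquad\text{for all }k\ge k_*:=\lceil2\log_2(1+\|x_0\|/X)\rceil.\tag{21}$$

### C.3 From the estimation error to the gap

Put $\tilde\varepsilon_k=\|\tilde\Theta_k-\Theta_{kH}\|$ and $\psi_k=\tilde\varepsilon_k+v_k$.

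**Lemma 4.** On every sample path, for all $k$ and $t\in I_k$,

$$g_t\le c\,2^{-(k-k_*)}+c\sum_{i=0}^k2^{-(k-i)}\psi_i^2.\tag{22}$$

*Proof.* Let $q_0=m+3+\lceil\log_2c_2\rceil$. For $k<k_*+q_0$, the claim follows from $g_t\le1$. For $k\ge k_*+q_0$, put $\Psi_k=\psi_{k-q_0}+\dots+\psi_k$. We show that

$$\|\hat\Theta_k-\hat\Theta_{k-1}\|\le c\Psi_k,\qquad\|K_t-K_t^*\|_F\le E_{k-1}+c\Psi_k\quad(t\in I_k).\tag{23}$$

If $\Psi_k>v_*$, this holds because both left sides are bounded by constants. So suppose that $\Psi_k\le v_*$.

Whichever choice is made in step 1, (20) shows that $\varepsilon_i\le\tilde\varepsilon_i+c_1V_{i,0}+\epsilon_*/4$ for $i\ge m$. Hence, for $k-q_0+m+1\le i\le k$, the left side of (18) at slot $i$ is at most $(2c_1+1)\Psi_k+\epsilon_*/2\le\epsilon_*$. All these slots are good, and (19) gives $y_{i+1}\le\max\{X,y_i/2\}$ for each of them.

By (21) and the choice of $q_0$, slots $k-2$, $k-1$ and $k$ are quiet. It follows that $\hat\Theta_{k-1}=\tilde\Theta_{k-1}$ and $\hat\Theta_k=\tilde\Theta_k$, and that $K_t=\hat K_t$ on $I_k$. Consequently, $\|\hat\Theta_k-\hat\Theta_{k-1}\|\le\Psi_k$ and $\|\hat\Theta_k-\Theta_t\|\le\Psi_k$. Now (16) and Lemma 2(a) give (23).

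By (15) and (23), $E_k\le E_{k-1}/2+c\Psi_k$ for $k\ge k_*+q_0$, and $E_k\le r/2$ for all $k$. Unrolling this recursion and using (23) again,

$$\|K_t-K_t^*\|_F\le c\,2^{-(k-k_*)}+c\sum_{i=0}^k2^{-(k-i)}\psi_i.$$

The Cauchy–Schwarz inequality and (13) give (22). ∎

### C.4 Proof of (ii)

Since $\varrho_0=\rho$, the test (5) with $i=0$ and Lemma 1 give

$$\tilde\varepsilon_k\le c_1V_{k,0}+5c_1\rho\qquad(k\ge m).\tag{24}$$

For $k<m$, we have $\psi_k\le c$.

Fix $t$ and the realized signs and disturbances. The value of $g_t$ does not depend on plant matrices after time $t$. We may thus replace them by $\Theta_t$, which preserves Assumptions 1 and 2. Insert (24) into (22), and use $v_i^2\le H\sum_{h=iH+1}^{(i+1)H}\|\Delta_h\|^2$ and $2^{k_*}\le c\chi^2$. This gives (8).

### C.5 Proof of (iii)

The radii satisfy $\varrho_j/2\le\varrho_{j+1}\le\varrho_j$ and $\varrho_J^2\ge\rho^22^{-J}$. By Lemma 1,

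$$\mathbb P(\zeta_{k,j}>\varrho_j)\le2e^{-2(J-j+1)},\tag{25}$$

where the probability is zero if $\varrho_j=\rho$.

Fix $j_0\le J$ and $k\ge m$, and let $\bar j=\min\{j_0,\lfloor\log_2(k/m)\rfloor\}$. We claim that

$$\mathbb E\tilde\varepsilon_k^2\le c\Big(V_{k,0}^2+\varrho_{\bar j}^2+\sum_{j=1}^{\bar j}\varrho_jV_{k,j}\Big).\tag{26}$$

If $V_{k,0}>\rho$, this follows from (24). Otherwise, let $j^*$ be the largest $j\le\bar j$ with $V_{k,j}\le\varrho_j$. This index is deterministic. By monotonicity, $V_{k,j}\le\varrho_j$ for all $j\le j^*$.

Let $\iota$ be the largest $j\le j^*$ such that $\zeta_{k,i}\le\varrho_i$ for all $i\le j$. It exists because $\zeta_{k,0}\le\rho$. For every $i\le\iota$, the error of $\hat\Theta_{k,i}$ is at most $2c_1\varrho_i$. Thus $\iota$ passes the test (5), and the selected index is at least $\iota$. Applying (5) with $i=\iota$ gives $\tilde\varepsilon_k\le6c_1\varrho_\iota$.

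For $j<j^*$, the event $\iota=j$ implies $\zeta_{k,j+1}>\varrho_{j+1}$. By (25),

$$\mathbb E\varrho_\iota^2\le\varrho_{j^*}^2+8\rho^22^{-J}\sum_{q\ge1}(q+1)(2/e^2)^q\le c\varrho_{j^*}^2.$$

If $j^*=\bar j$, this proves (26). If $j^*<\bar j$, then $\varrho_{j^*}^2\le4\varrho_{j^*+1}^2\le4\varrho_{j^*+1}V_{k,j^*+1}$, which again proves (26).

Now freeze the plant after time $T-1$, as in C.4. Summing (22), and using $g_t\le1$ in the first $k_*$ slots,

$$\sum_{t<T}\mathbb Eg_t\le c(1+\log\chi)+c\sum_{m\le k<T}\big(\mathbb E\tilde\varepsilon_k^2+v_k^2\big).$$

We bound the resulting terms separately, with $\ell=J-j_0+1$.

- By the Cauchy–Schwarz inequality, $\sum_k(V_{k,0}^2+v_k^2)\le cTq_T$.
- Each value $\bar j=j<j_0$ occurs for at most $m2^j$ indices $k$. Hence $\sum_k\varrho_{\bar j}^2\le4T\ell\rho^22^{-j_0}+4m(J+1)^2\rho^2$.
- Each slot lies in at most $m2^j$ windows of index $j$, so $\sum_kV_{k,j}\le m2^jT\delta_T$. Since $J-j+1\le\ell(1+j_0-j)$ for $j\le j_0$, we also have $\sum_{j\le j_0}2^j\varrho_j\le c\rho\sqrt{\ell2^{j_0}}$.

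Together with (26), these estimates prove (9). ∎

## Appendix D. Proof of Theorem 2

Algorithm 1 is admissible by Theorem 1(i). On $\mathcal P(\delta,\bar\delta)$, we have $\delta_T\le\delta+2a/T$ and $q_T\le\bar\delta\delta_T$. The upper bounds therefore follow from (8), (9) and $g_t\le1$.

For the lower bounds, we treat each term separately, since a maximum of two terms is at least half their sum. We may draw the plant and the disturbance at random, independently of the controller's random numbers, because a supremum dominates an average. Constants may now depend on $\kappa$.

### D.1 A family of models

Choose $\Theta^\circ=[B^\circ,A^\circ]$ in the interior of $\mathcal M(a,\sigma)$ with $A^\circ\ne0$. Let $K^\circ$ be its optimal gain, let $F=A^\circ+B^\circ K^\circ$, and let $P,\Sigma$ be the corresponding Lyapunov solutions.

By (3), $RK^\circ+B^{\circ\top}PF=0$. If $F$ were zero, this would force $K^\circ=0$ and then $A^\circ=0$. So there is a unit vector $v$ with $v^\top PF\ne0$. Define

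$$U=\frac{vb_0^\top}{\|[I,-K^\circ]\|},\qquad\Theta(\theta)=\Theta^\circ+\theta\,U[I,-K^\circ].$$

Then $\|\Theta(\theta)-\Theta(\theta')\|=|\theta-\theta'|$. Fix $h_0\in(0,1]$ such that $\Lambda h_0\le r$ and $\Theta(\theta)\in\mathcal M(a,\sigma)$ for $\theta\in[0,h_0]$.

The gain $K^\circ$ gives the closed-loop matrix $F$ for every $\theta$. By (3), $\nabla C_{\Theta(h)}(K^\circ)=2hU^\top PF\Sigma$, which has norm $ch$. For $h\le h_0$, Lemma 2(a) and (b) therefore imply $\|K^*(\Theta(h))-K^\circ\|_F\ge ch$.

Write $g^\theta(K)$ for the truncated gap of $K$ on $\Theta(\theta)$. By (13),

$$g^0(K)+g^h(K)\ge ch^2\qquad\text{for all }K\text{ and all }h\in[0,h_0].\tag{27}$$

### D.2 The term $\bar\delta\delta$

Let $h=\min\{\bar\delta,h_0\}$ and $\tau=\lceil\bar\delta/\delta\rceil$, and take $w_t=0$. At each multiple of $\tau$, draw $\theta$ afresh and uniformly from $\{0,h\}$, and hold it in between. Every such sequence belongs to $\mathcal P(\delta,\bar\delta)$.

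At the time of a draw, $K_t$ is independent of the new value, so (27) gives $\mathbb Eg_t\ge ch^2$. Since $h\ge h_0\bar\delta/(2a)$ and $\tau\le2\bar\delta/\delta$, the long-run average is at least $ch^2/\tau\ge c\bar\delta\delta$.

### D.3 The term $\min\{1,\rho^2\}$

Let $h=c_*\min\{1,\rho\}$ with a small constant $c_*\le h_0$. Run the controller on $\Theta(0)$ with $w_t=0$. The same trajectory arises on $\Theta(h)$ under the reactive disturbance

$$w_t=-hU(u_t-K^\circ x_t).$$

By admissibility, $\|w_t\|\le ch(e_m+w_m)\le2cc_*w_m$, which is at most $w_m$ for small $c_*$. The two runs have the same gains, so by (27) one of them has expected average gap at least $ch^2$.

For a deterministic controller, this disturbance is a fixed sequence and hence oblivious. This proves (11) and the last claim of the theorem.

### D.4 The term $\min\{(\delta\rho^2)^{2/3},\delta^{2/5}\}$

Let $h=c_*\min\{(\delta\rho^2)^{1/3},\delta^{1/5}\}$, where $c_*\le h_0$ is fixed below. If $h\le\delta$, then $h^2\le\bar\delta\delta$ and D.2 suffices. So assume $h>\delta$, and put $\tau=\lceil h/\delta\rceil\le2h/\delta$.

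**Construction.** Divide time into blocks of length $3\tau$. Each block is active with probability $1/2$, independently of the others. In an inactive block, the plant is $\Theta(0)$. At position $i=0,\dots,3\tau-1$ of an active block, it is $\Theta(\theta_i)$, where

$$\theta_i=h\min\{1,\ i/\tau,\ 3-i/\tau\}.$$

All increments are at most $h/\tau\le\delta$.

Let $w_t$ be $w_mv$ times an i.i.d. scalar with density $f(o)=\cos^2(\pi o/2)$ on $[-1,1]$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence

$$\int\sqrt{f(o)f(o-\varphi)}\,do\ge1-\frac{\pi^2\varphi^2}8.\tag{28}$$

Fix a block and index time by the position $i$ within it. There, $x_{i+1}=\Theta^\circ d_i+w_mv\,o_i$ for a scalar $o_i$. Given the past, $o_i$ has density $f$ if the block is inactive. If it is active, the density is $f(\cdot-\varphi_i)$, where

$$\varphi_i=\theta_i\,v^\top U(u_i-K^\circ x_i)/w_m$$

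is a function of the past.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws, in these two cases, of the controller's random numbers, the variables before the block, and $(o_i)$. Let $G_0$ and $G_1$ be the corresponding expected sums of $g_i$ over the block. We show that

$$G_0+G_1\ge c\tau h^2.\tag{29}$$

**Information requires a gap.** Under $\mathbb P_0$, the optimal gain is $K^\circ$. Since the gains are bounded, (13) gives $\|K_i-K^\circ\|^2\le cg_i$. By admissibility and $g_i\le1$, we have $\varphi_i^2\le ch^2(\rho^{-2}+g_i)$. Therefore

$$\mathbb E_0\sum_i\varphi_i^2\le c_3h^2(\tau\rho^{-2}+G_0),$$

where $c_3$ does not depend on $c_*$. Since $h^2\tau\rho^{-2}\le2c_*^3$, we can choose $c_*$ so that $c_3h^2\tau\rho^{-2}\le1/400$.

If $c_3h^2G_0>1/400$, then (29) holds because $\tau h^4\le2h^5/\delta\le2$. Otherwise, Markov's inequality shows that the event $\mathcal E=\{\sum_i\varphi_i^2\le1/50\}$ has $\mathbb P_0(\mathcal E)\ge3/4$.

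**The two laws overlap.** Define $\mathbb P_1'$ like $\mathbb P_1$, but with the stopped shifts

$$\varphi_i'=\varphi_i\,\mathbf 1\Big\{\sum_{i'\le i}\varphi_{i'}^2\le1/50\Big\}.$$

The densities of $\mathbb P_1'$ and $\mathbb P_1$ coincide on $\mathcal E$, and $\sum_i\varphi_i'^2\le1/50$ on every path.

Let $a_i$ be the integral in (28) for the shift $\varphi_i'$. Integrating the variables in reverse order shows that $\prod_i\big(\sqrt{f(o_i)f(o_i-\varphi_i')}/a_i\big)$ has integral one. On every path, $\prod_ia_i\ge1-\pi^2/400>0.975$. Hence the Hellinger affinity of $\mathbb P_0$ and $\mathbb P_1'$ is at least $0.975$.

By the Cauchy–Schwarz inequality, their total variation distance is at most $(1-0.975^2)^{1/2}<1/4$. Consequently,

$$\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\int_{\mathcal E}\min\{d\mathbb P_0,d\mathbb P_1'\}\ge\frac34-\frac14=\frac12.$$

For $\tau\le i\le2\tau$, the active plant is $\Theta(h)$, and $K_i$ is the same function of the history under both laws. By (27), $\mathbb E_0g_i+\mathbb E_1g_i\ge ch^2/2$. Summing over these positions proves (29).

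Every block thus contributes at least $c\tau h^2$ in expectation, so the long-run average gap is at least $ch^2$. Together with D.2, this proves (12). ∎
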